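\documentclass[preprint,12pt,number,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\br}{{\mathbb R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rm}{\operatorname{Rm}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{de}{Definition}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Optimal convergence rates for retraction-convex optimization with strong inexact oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Riemannian proximal gradient method is known to converge at the rate $\mathcal{O}(1/k)$ on retraction-convex problems. We determine the best dimension-independent rate of any first-order method on this class, for the exponential map on a ball in a manifold whose sectional curvature is bounded away from zero. Spheres, projective spaces and hyperbolic spaces are covered. For either sign of the curvature, the optimal rate is strictly faster than that of Euclidean convex optimization. Specifically, we prove that (i) a minimizer can be located to within $\mathcal{O}(k^{-1/2})$ without smoothness or strong convexity; (ii) a two-stage proximal gradient method has error $\mathcal{O}(k^{-3})$ with an exact oracle, and error $\mathcal{O}(k^{1-2\max\{q,1\}})$ with a strong inexact oracle of degree $q$ and fixed accuracy; and (iii) in high dimension no deterministic or randomized method improves these error bounds. Finally, we show that the gain is lost when the exponential map of the sphere is replaced by normalization.
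\end{abstract}

\end{frontmatter}

\section{Introduction}

Sparse principal component analysis, sparse blind deconvolution and many related models require the minimization of a composite function on a Riemannian manifold \cite{Boumal,Chen}. This paper studies the problem
\begin{equation}\label{eq:problem}
F^*:=\min_{x\in\Omega}F(x),\qquad F:=f+h,
\end{equation}
where $\Omega$ is the closed ball of radius $D$ about a point $x_0$ of an $n$-dimensional Riemannian manifold $\M$. The function $f$ is accessed through a first-order oracle, while $h$ is known and may be nonsmooth. We ask how small the error can be made with $k$ oracle calls, uniformly in $n$.

In the Euclidean setting the answer is classical. If $f$ is convex and $L$-smooth and $h$ is convex, the accelerated proximal gradient method has error $\mathcal{O}(LD^2/k^2)$, and this is optimal \cite{Beck,NY}. In \cite{DGN}, Devolder et al. introduced inexact oracles, and in \cite{Nabou}, Nabou et al. attached a degree $q\in[0,2)$ to them. For convex problems, an oracle of degree $q$ returns a vector $g(y)$ with
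\begin{equation}\label{eq:euclid}
0\le f(z)-f(y)-\langle g(y),z-y\rangle\le\frac L2\|z-y\|^2+\delta\|z-y\|^q .
\end{equation}
For $q\ge1$ the optimal error is of order $LD^2k^{-2}+\delta D^qk^{1-3q/2}$ \cite{NY,GN,Nesterov}.

On manifolds, Chen et al. \cite{Chen} proposed a proximal gradient method for the Stiefel manifold. In \cite{HW}, Huang and Wei introduced the Riemannian proximal gradient method (RPG) together with retraction-convexity, which requires the pullback of the function to every tangent space to be convex. They proved an $\mathcal{O}(1/k)$ rate for this class, and proposed an accelerated variant without a corresponding rate. In \cite{Choi}, Choi et al. obtained linear convergence under strong retraction-convexity. In \cite{Feng}, Feng et al. proved accelerated rates for a related class. Recently, Huang et al. \cite{Source} carried \eqref{eq:euclid} over to retraction-convex functions under the name of strong inexact oracle. For fixed $\delta$ and a constant step size, their method RPG-IO has the error bound $\mathcal{O}(k^{-1}+\delta^{2/(2-q)})$. None of these results goes beyond the Euclidean rates, and we know of no lower bound for the class.

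The effect of curvature on complexity has been studied for other notions of convexity. For geodesically convex functions, acceleration is possible with constants that depend on the curvature \cite{KY,MR}, and negative curvature provably increases the complexity \cite{CB-lower,Criscitiello,Wu}. For horospherically convex functions on Hadamard manifolds, Criscitiello and Kim \cite{CK} recovered the Euclidean rates, and they observed that in hyperbolic space a subgradient method quickly reaches a ball about the minimizer whose radius is the curvature scale. In \cite{Han}, Han compared the two notions for higher-order methods. These are the closest earlier works known to us in which curvature is used to advantage.

In this paper, we show that nonzero curvature of either sign improves the exponent of the optimal rate for retraction-convex problems. If the sectional curvature is at least $\kappa$ in absolute value, the optimal error is given by the Euclidean formula with $D$ replaced by the shrinking radius
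\begin{equation}\label{eq:Dk}
D_k:=\frac{D}{\sqrt{1+\kappa^2D^4k/200}} .
\end{equation}
The resulting exponents are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\delta=0$ & $\delta>0,\ 1\le q<2$ & $\delta>0,\ 0\le q\le1$\\
\hline
Euclidean, convex & $k^{-2}$ & $k^{1-3q/2}$ & $k^{-1/2}$\\
Curved, retraction-convex & $k^{-3}$ & $k^{1-2q}$ & $k^{-1}$\\
\hline
\end{tabular}
\end{center}
Our contributions are the following.
\begin{itemize}
\item We prove that on a curved manifold the subgradient inequality of a retraction-convex function contains an extra quadratic term, proportional to the norm of the subgradient (Theorem \ref{thm:gain}). As a result, $k$ subgradients locate a minimizer to within $D_k$ (Theorem \ref{thm:locate}).
\item We give a two-stage proximal gradient method that attains the rates above (Theorem \ref{thm:upper}). Its error tends to zero for every degree $q$, although $\delta$ is fixed.
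\item We prove a matching lower bound for deterministic and randomized methods (Theorem \ref{thm:lower}). The two bounds agree in $k,L,\delta,q,D$ and $\kappa$, up to a factor that is an absolute constant on spheres, projective spaces and hyperbolic spaces.
\item We clarify the role of the retraction. When imposed on a ball, the geometric assumption behind the $\mathcal{O}(1/k)$ rates in \cite{HW,Source} holds only for the exponential map (Proposition \ref{prop:exp}). For the normalization retraction on the sphere, the Euclidean lower bound remains valid (Proposition \ref{prop:sphere}).
\end{itemize}

Section 2 fixes the notation and collects two geometric estimates. Section 3 recalls retraction-convexity and the strong oracle and proves the improved subgradient inequality. Section 4 presents the algorithm and its convergence rates. Section 5 contains the lower bounds, and Section 6 gives concluding remarks.

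\section{Notation and preliminaries on Riemannian manifolds}

Background on the notions below can be found in \cite{Boumal,Lee}. We write $\Exp_x$ for the exponential map, $\Log_x$ for its inverse within the injectivity radius, $\Rm$ for the curvature tensor, and $A^\sharp$ for the adjoint of a linear map $A$. Norms of tensors are operator norms of multilinear maps. The Clarke subdifferential is denoted by $\partial f$. Let $\N\supset\Omega$ be the closed ball of radius $2D$ about $x_0$. All objective functions are locally Lipschitz on a neighborhood of $\N$.

The following assumption is in force throughout.

\begin{assump}\label{assump}
The manifold $\M$ is complete and connected, and $n\ge2$. There are constants $0<\kappa\le\Lambda$ such that $\|\Rm\|\le\Lambda$, $\|\nabla\Rm\|\le\Lambda^{3/2}$, and the sectional curvatures are either all at least $\kappa$ or all at most $-\kappa$. Moreover, $32\sqrt\Lambda D\le1$ and $\mathrm{inj}(\M)>8D$.
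\end{assump}

We let $\varepsilon\in\{1,-1\}$ be the sign of the curvature and put
\begin{equation*}
\omega:=\Lambda/\kappa,\qquad \alpha:=\kappa D/5 .
\end{equation*}
One can take $\omega=1$ in constant curvature, and $\omega$ is bounded by an absolute constant on all rank-one symmetric spaces. Under Assumption \ref{assump} the ball $\N$ is geodesically convex. For $x,y,z\in\N$ we define
\begin{equation}\label{eq:V}
V_x(y,z):=D\Exp_x(\Log_xy)[\Log_xz-\Log_xy]\in T_y\M .
\end{equation}
This is the initial velocity of the curve from $y$ to $z$ that is straight in normal coordinates at $x$. In particular, $V_y(y,z)=\Log_yz$.

The first lemma is a form of the Hessian comparison theorem.

\begin{lem}\label{lem:hess}
Let $z\in\N$, let $\gamma$ be a unit-speed geodesic in $\N$, and put $\psi(s):=\frac12\dist(\gamma(s),z)^2$ and $b:=2\psi-(\psi')^2$. Then $\psi'=-\langle\gamma',\Log_\gamma z\rangle$, $b\ge0$, and
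\begin{equation*}
\frac\kappa4\,b\le\varepsilon(1-\psi'')\le\frac\Lambda2\,b .
\end{equation*}
In particular, $0\le\psi''\le2$.
\end{lem}
\begin{proof}
Let $r=\dist(\gamma(s),z)\le4D$. The gradient of $\frac12\dist(\cdot,z)^2$ at $\gamma(s)$ is $-\Log_{\gamma(s)}z$, and its Hessian has eigenvalue $1$ in this direction. By Hessian comparison \cite[Chapter 11]{Lee}, the other eigenvalues lie between $\chi(\sqrt\kappa r)$ and $\chi(\sqrt\Lambda r)$, where $\chi(t)=t\cot t$ if $\varepsilon=1$ and $\chi(t)=t\coth t$ if $\varepsilon=-1$. For $0\le t\le1$ we have $t^2/4\le\varepsilon(1-\chi(t))\le t^2/2$. The component of $\gamma'$ orthogonal to $\Log_\gamma z$ has squared norm $b/r^2$, which gives the claim for $r>0$. For $r=0$ we have $b=0$ and $\psi''=1$.
\end{proof}

The second lemma compares normal coordinates at different points. Such estimates are standard; see, e.g., \cite{CB-acc}. We include the proof because the constants must not depend on $n$.

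\begin{lem}\label{lem:chart}
Let $x,y,z\in\N$, $\xi=\Log_xy$ and $\eta=\Log_xz$. The singular values of $D\Exp_x(\xi)$ lie in $[\frac9{10},\frac{11}{10}]$, and
\begin{gather}
\tfrac9{10}\|\eta-\xi\|\le\dist(y,z)\le\tfrac{11}{10}\|\eta-\xi\|,\label{eq:bilip}\\
\|V_x(y,z)-\Log_yz\|\le25\Lambda D\dist(y,z)^2.\label{eq:chart}
\end{gather}
\end{lem}
\begin{proof}
Take any $p\in\M$ and $v,w\in T_p\M$ with $\|v\|\le8D$, so that $\Lambda\|v\|^2\le1/16$. Let $\Gamma(\tau,t)=\Exp_p(\tau(v+tw))$, $T=\partial_\tau\Gamma$, $J=\partial_t\Gamma$ and $Z=D_tJ$. Primes denote covariant derivatives in $\tau\in[0,1]$, and all estimates are made at $t=0$.

The Jacobi equation $J''=-\Rm(J,T)T$ gives $\|J''\|\le\|J\|/16$, with $J(0)=0$ and $J'(0)=w$. In a parallel frame it follows that
\begin{equation*}
\|J(\tau)-\tau w\|\le0.02\,\tau\|w\|,\qquad\|J'(\tau)\|\le1.04\|w\| .
\end{equation*}
This bounds the singular values of $D\Exp_p(v)$. Integrating along the segment $[\xi,\eta]$ and along the geodesic from $y$ to $z$ gives \eqref{eq:bilip}.

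Next, $Z(0)=Z'(0)=0$, and commuting derivatives gives
\begin{equation*}
Z''=-D_t\big(\Rm(J,T)T\big)+\Rm(T,J)J'+D_\tau\big(\Rm(T,J)J\big).
\end{equation*}
Since $D_tT=J'$ and $T'=0$, the right-hand side consists of $-\Rm(Z,T)T$, five terms bounded by $\Lambda\|v\|\|J\|\|J'\|$, and two terms bounded by $\Lambda^{3/2}\|v\|^2\|J\|^2$. Hence $\|Z''\|\le\|Z\|/16+6\tau\Lambda\|v\|\|w\|^2$, and two integrations yield
\begin{equation}\label{eq:second}
\|\nabla D\Exp_p(v)[w,w]\|=\|Z(1)\|\le2\Lambda\|v\|\|w\|^2 .
\end{equation}

Now put $e=\|\eta-\xi\|$, $c(t)=\Exp_x(\xi+t(\eta-\xi))$ and $a(t)=\Log_yc(t)$. Then $\|a\|\le8D$ and $\|a'\|\le\frac{11}9e$. By \eqref{eq:second} at $x$, we have $\|D_tc'\|\le8\Lambda De^2$. Using
\begin{equation*}
D_tc'=D\Exp_y(a)[a'']+\nabla D\Exp_y(a)[a',a']
\end{equation*}
and \eqref{eq:second} at $y$, we obtain $\|a''\|\le\frac{10}9(8+24)\Lambda De^2\le36\Lambda De^2$. Since $a(0)=0$, $a'(0)=V_x(y,z)$ and $a(1)=\Log_yz$, Taylor's formula and \eqref{eq:bilip} give \eqref{eq:chart}.
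\end{proof}

\section{Retraction-convexity and strong inexact oracle on curved manifolds}

Following \cite{HW}, we impose retraction-convexity on a subset of $\M$. This is weaker than the global requirement in \cite{Source}, which on a compact manifold is met only by constant functions.

\begin{de}\label{de:convex}
\cite{HW} A function $f$ is called retraction-convex on $\N$ if
\begin{equation}\label{eq:convex}
f(z)\ge f(y)+\langle g,V_x(y,z)\rangle\qquad\forall\,x,y,z\in\N,\ g\in\partial f(y).
\end{equation}
\end{de}

By the chain rule, \eqref{eq:convex} is the subgradient inequality for $f\circ\Exp_x$. Thus each pullback is convex on every convex subset of $\Log_x\N$. If $f$ and $h$ are retraction-convex, then so is $F$, and $\partial F=\partial f+\partial h$ on $\Omega$.

\begin{de}\label{de:oracle}
\cite{Source} Let $L>0$, $\delta\ge0$ and $q\in[0,2)$. A strong $(\delta,L)$-oracle of degree $q$ for a retraction-convex function $f$ returns at each $y\in\N$ a vector $g(y)\in T_y\M$ such that
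\begin{equation*}
0\le f(z)-f(y)-\langle g(y),\Log_yz\rangle\le\frac L2\|\Log_yz\|^2+\delta\|\Log_yz\|^q\qquad\forall\,z\in\N .
\end{equation*}
\end{de}

The left inequality shows that $g(y)\in\partial f(y)$ for $y\in\Omega$. The next example provides many retraction-convex functions and will be used for the lower bound.

\medskip
\noindent\textbf{Example 1.} (Strongly convex function of normal coordinates) Let $\phi\in C^1(T_{x_0}\M)$ be $\mu$-strongly convex, and suppose that $140\Lambda D\|\nabla\phi(v)\|\le\mu$ whenever $\|v\|\le2D$. Then $f=\phi\circ\Log_{x_0}$ is retraction-convex on $\N$. Indeed, let $y=\Exp_{x_0}v$, $g=\grad f(y)$ and $d=\dist(y,z)$. By Lemma \ref{lem:chart}, $\|g\|\le\frac{10}9\|\nabla\phi(v)\|$ and
\begin{equation*}
f(z)-f(y)-\langle g,V_{x_0}(y,z)\rangle\ge\frac\mu2\Big(\frac{10d}{11}\Big)^2\ge50\Lambda D\|g\|d^2 .
\end{equation*}
By \eqref{eq:chart}, the last quantity is at least $\langle g,V_x(y,z)-V_{x_0}(y,z)\rangle$.

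\medskip
Both definitions make sense for any retraction $R$, with $R_x^{-1}$ in place of $\Log_x$. However, the $\mathcal{O}(1/k)$ rates in \cite{HW,Source} also require inequality \eqref{eq:HW} below, and on a ball this inequality determines the retraction.

\begin{prop}\label{prop:exp}
Let $R$ be a retraction such that $(x,z)\mapsto R_x^{-1}(z)$ is smooth on $\N\times\N$ and vanishes on the diagonal. Suppose that for some $C$ and all $x,y,z\in\N$,
\begin{equation}\label{eq:HW}
\big|\,\|R_x^{-1}(z)-R_x^{-1}(y)\|^2-\|R_y^{-1}(z)\|^2\big|\le C\|R_x^{-1}(y)\|^2 .
\end{equation}
Then $R_x^{-1}(z)=\Log_xz$ for all $x,z\in\N$.
\end{prop}
\begin{proof}
By continuity it suffices to work in the interior of $\N$. Fix $z$ and put $X(x)=-R_x^{-1}(z)$. Taking $y=R_x(\eta)$ in \eqref{eq:HW} and letting $\eta\to0$ gives $\grad\frac12\|X\|^2=X$. In particular $X$ is a gradient field, and so $\nabla_XX=\grad\frac12\|X\|^2=X$. Hence the integral curves of $X$ run along geodesics, with speed proportional to $e^t$.

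Differentiating $R_x(-X(x))=z$ at $x=z$ shows that $\nabla X(z)$ is the identity. The integral curve through any point near $z$ therefore tends to $z$ as $t\to-\infty$, and has the form $\Exp_z(e^tv)$. Each such curve remains an integral curve until it reaches the boundary of $\N$. These curves cover the convex set $\N$, and along them $X(x)=-\Log_xz$.
\end{proof}

We now come to the key property. One subgradient gives a whole family of inequalities \eqref{eq:convex}, indexed by the base point $x$. In flat space they coincide. On a curved manifold they differ, and a suitable base point gives more than geodesic convexity does. The mechanism is related to the appearance of sectional curvature in the regularity theory of optimal transport \cite{Loeper}.

\begin{thm}\label{thm:gain}
Let $f$ be retraction-convex on $\N$, and let $y\in\Omega$, $z\in\N$ and $0\ne g\in\partial f(y)$. Put $\nu=g/\|g\|$ and $w=\Log_yz$. Then
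\begin{equation}\label{eq:gain}
f(z)\ge f(y)+\langle g,w\rangle+\alpha\|g\|\big(\|w\|^2-\langle\nu,w\rangle^2\big).
\end{equation}
In particular,
\begin{equation}\label{eq:ball}
f(z)\le f(y)\quad\Longrightarrow\quad\langle\nu,w\rangle\le-\frac\alpha2\|w\|^2 .
\end{equation}
\end{thm}
\begin{proof}
The geodesic $\gamma(s)=\Exp_y(s\nu)$, $|s|\le D$, lies in $\N$. Define $\psi$ and $b$ as in Lemma \ref{lem:hess}, and take $x=\gamma(s)$ as the base point. Since $\Log_xy=-s\gamma'(s)$, the Gauss lemma gives
\begin{equation}\label{eq:gauss}
\langle\nu,V_x(y,z)\rangle=\langle\gamma'(s),\Log_xz-\Log_xy\rangle=s-\psi'(s)=\langle\nu,w\rangle+\int_0^s(1-\psi'')\,dt .
\end{equation}
We have $b'=2\psi'(1-\psi'')$ and $|\psi'|\le4D$, so Lemma \ref{lem:hess} gives $|b'|\le4\Lambda Db$. Therefore
\begin{equation*}
b(s)\ge e^{-4\Lambda D^2}b(0)\ge\tfrac45b(0)\qquad\text{for }|s|\le D .
\end{equation*}
Choose $s=\varepsilon D$. By Lemma \ref{lem:hess}, the integral in \eqref{eq:gauss} is at least $\frac\kappa4\cdot\frac45Db(0)=\alpha b(0)$. Since $b(0)=\|w\|^2-\langle\nu,w\rangle^2$, inequality \eqref{eq:convex} yields \eqref{eq:gain}.

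If $f(z)\le f(y)$, then $a:=\langle\nu,w\rangle$ satisfies $a+\alpha(\|w\|^2-a^2)\le0$. Thus $a\le0$ and $\alpha\|w\|^2\le|a|(1+\alpha|a|)\le2|a|$, which is \eqref{eq:ball}.
\end{proof}

\noindent\textbf{Remark:} Inequality \eqref{eq:ball} says that the sublevel sets are strongly convex. The function itself may be arbitrarily flat near a minimizer, since retraction-convexity is preserved under composition with a smooth convex increasing function. Strong convexity of sets is known to speed up other methods, such as the Frank--Wolfe method \cite{GH}.

\medskip
Finally, we show that all degrees $q\le1$ describe the same functions, up to a change of constants. Put $\bar q:=\max\{q,1\}$ and
\begin{equation*}
\bar\delta:=\begin{cases}\delta&\text{if }q\ge1,\\ \max\big\{\delta D^{q-1},\ \delta^{\frac1{2-q}}L^{\frac{1-q}{2-q}}\big\}&\text{if }q<1.\end{cases}
\end{equation*}

\begin{lem}\label{lem:degree}
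The following statements hold.
\begin{description}
\item[(1)] If $g$ is a strong $(\delta,L)$-oracle of degree $q$ for $f$, and $y\in\Omega$, $z\in\N$, $d=\dist(y,z)$, then
\begin{equation*}
f(z)-f(y)-\langle g(y),\Log_yz\rangle\le\tfrac L2d^2+2\bar\delta d^{\bar q}.
\end{equation*}
\item[(2)] If $0\le d\le4D$, then $\bar\delta d^{\bar q}\le4\big(\frac L2d^2+\delta d^q\big)$.
\end{description}
\end{lem}
\begin{proof}
We may assume that $q<1$ and $\delta,d>0$. Let $r_0=\min\{D,(\delta/L)^{1/(2-q)}\}$. Then $\bar\delta=\delta r_0^{q-1}\ge Lr_0$, with equality if $r_0<D$.

\noindent(1) If $d\ge r_0$, then $\delta d^q\le\bar\delta d$. If $d<r_0$, let $\nu=\Log_yz/d$. The function $B(r)=f(\Exp_y(r\nu))-f(y)-r\langle g(y),\nu\rangle$ is convex on $[0,D]$ and vanishes at $0$. Hence $B(d)\le dB(r_0)/r_0\le\frac32\bar\delta d$.

\noindent(2) If $d\le r_0$ or $r_0=D$, then $\bar\delta d=\delta d^q(d/r_0)^{1-q}\le4\delta d^q$. Otherwise $\bar\delta d=Lr_0d\le Ld^2$.
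\end{proof}

\section{Convergence analysis of a two-stage proximal gradient method}

In this section $f$ and $h$ are retraction-convex on $\N$, $g$ is a strong $(\delta,L)$-oracle of degree $q$ for $f$, and $x^*$ is any solution of \eqref{eq:problem}. For $k\ge1$ we put $\sigma_k:=D_kk^{-3/2}$ and
\begin{equation}\label{eq:E}
\E_k:=k\big(L\sigma_k^2+\bar\delta\sigma_k^{\bar q}\big)=\frac{LD_k^2}{k^2}+\frac{\bar\delta D_k^{\bar q}}{k^{3\bar q/2-1}} .
\end{equation}
Let $Q:=\{\eta\in T_{x_0}\M:\|\eta\|\le D\}$. Let $P:\N\to\Omega$ be the map that fixes $\Omega$ and moves every other point along the geodesic towards $x_0$ until it meets $\Omega$.

Algorithm \ref{alg} has two stages. The first is a normalized subgradient method with steps of order $1/j$, the usual choice for strongly convex losses \cite{HAK}. The second is Tseng's form of the accelerated proximal gradient method \cite{Tseng}, run in a single tangent space as in \cite{CB-acc}. Its subproblem is the RPG subproblem at $x_0$ with a different linear term, restricted to $Q$, and it is strongly convex.

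\begin{algorithm}[htb]
\caption{Two-stage Riemannian proximal gradient method}\label{alg}
\begin{algorithmic}[1]
\Require The center $x_0$; an integer $k\ge1$; the constants $\kappa,\Lambda,D,L,\delta,q$
\For{$j=0,\dots,k-1$}\Comment{Stage I}
\State Choose $G_j\in g(x_j)+\partial h(x_j)$. If $G_j=0$, return $\hat x=x_j$.
\State Set $t_j=\alpha D_j^2/4$ and $x_{j+1}=P\big(\Exp_{x_j}(-t_jG_j/\|G_j\|)\big)$.
\EndFor
\State Set $\eta_0=\zeta_0=\Log_{x_0}x_k$ and $H=1400\,\omega(L+\bar\delta\sigma_k^{\bar q-2})$.
\For{$j=0,\dots,k-1$}\Comment{Stage II}
\State Set $\theta_j=2/(j+2)$ and $\xi_j=(1-\theta_j)\eta_j+\theta_j\zeta_j$.
\State Set $\hat g_j=D\Exp_{x_0}(\xi_j)^\sharp\,g(\Exp_{x_0}\xi_j)$.
\State Set $\zeta_{j+1}=\operatorname{argmin}_{\zeta\in Q}\ \langle\hat g_j,\zeta\rangle+\frac{\theta_jH}2\|\zeta-\zeta_j\|^2+h(\Exp_{x_0}\zeta)$.
\State Set $\eta_{j+1}=(1-\theta_j)\eta_j+\theta_j\zeta_{j+1}$.
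\EndFor
\State Return $\hat x=\Exp_{x_0}\eta_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence rate of the iterates}

For convex functions on Euclidean space, the distance to a minimizer cannot be driven to zero at any dimension-independent rate. The following theorem gives such a rate on curved manifolds. Its proof does not use the upper bound in Definition \ref{de:oracle}.

\begin{thm}\label{thm:locate}
Every iterate of Stage I satisfies $\dist(x_j,x^*)\le D_j$. If $G_j=0$, then $x_j$ solves \eqref{eq:problem}.
\end{thm}
\begin{proof}
Since $G_j\in\partial F(x_j)$, the second statement follows from \eqref{eq:convex}.

We first check that $P$ does not increase the distance to $x^*$. By Lemma \ref{lem:hess}, the function $\frac12\dist(\cdot,x_0)^2$ is geodesically convex on $\N$. Thus for $y\in\N\setminus\Omega$,
\begin{equation*}
\langle\Log_yx_0,\Log_yx^*\rangle\ge\tfrac12\dist(y,x_0)^2-\tfrac12\dist(x^*,x_0)^2\ge0 .
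\end{equation*}
Hence $\dist(y,x^*)$ does not increase while $y$ moves towards $x_0$.

We now argue by induction, the case $j=0$ being clear. Let $\nu=G_j/\|G_j\|$ and $w=\Log_{x_j}x^*$, and assume that $\|w\|\le D_j$. Note that $t_j\le D$ and $\alpha t_j\le1$. Using $\psi''\le2$ from Lemma \ref{lem:hess}, and then \eqref{eq:ball} for $F$, we obtain
\begin{align*}
\dist(x_{j+1},x^*)^2&\le\|w\|^2+2t_j\langle\nu,w\rangle+2t_j^2\\
&\le(1-\alpha t_j)D_j^2+2t_j^2\\
&=D_j^2\Big(1-\frac{\alpha^2D_j^2}8\Big)\le\Big(\frac1{D_j^2}+\frac{\alpha^2}8\Big)^{-1}.
\end{align*}
By \eqref{eq:Dk} we have $D_j^{-2}=D^{-2}+j\alpha^2/8$, so the last expression equals $D_{j+1}^2$.
\end{proof}

\subsection{Convergence rate of the function values}

The strong oracle controls a pullback only at the origin of its tangent space, whereas Stage II needs control on all of $Q$. The change of coordinates costs a term proportional to $\|g\|$. This term is bounded by a second application of Theorem \ref{thm:gain}.

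\begin{lem}\label{lem:pull}
Let $u=f\circ\Exp_{x_0}$ and $\hat g(\xi)=D\Exp_{x_0}(\xi)^\sharp g(\Exp_{x_0}\xi)$. For $\xi,\eta\in Q$ and $r=\|\eta-\xi\|$, we have
\begin{equation*}
0\le u(\eta)-u(\xi)-\langle\hat g(\xi),\eta-\xi\rangle\le700\,\omega\big(Lr^2+\bar\delta r^{\bar q}\big).
\end{equation*}
\end{lem}
\begin{proof}
Let $y=\Exp_{x_0}\xi$, $z=\Exp_{x_0}\eta$, $g=g(y)$ and $d=\dist(y,z)$. The middle expression equals $f(z)-f(y)-\langle g,V_{x_0}(y,z)\rangle$, which is nonnegative by \eqref{eq:convex}. By Lemma \ref{lem:degree}(1) and \eqref{eq:chart}, it is at most
\begin{equation}\label{eq:pull}
\tfrac L2d^2+2\bar\delta d^{\bar q}+25\Lambda D\|g\|d^2 .
\end{equation}
If $g\ne0$, choose $w\perp g$ with $\|w\|=D$. Applying \eqref{eq:gain} and Lemma \ref{lem:degree}(1) at the point $\Exp_yw\in\N$ gives
\begin{equation*}
\alpha\|g\|D^2\le\tfrac L2D^2+2\bar\delta D^{\bar q}.
\end{equation*}
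Since $d\le2D$, we have $D^{\bar q-2}d^2\le2d^{\bar q}$. The last term of \eqref{eq:pull} is therefore at most $125\,\omega(\frac L2d^2+4\bar\delta d^{\bar q})$. The bound $d\le\frac{11}{10}r$ finishes the proof.
\end{proof}

We can now prove the upper bound.

\begin{thm}\label{thm:upper}
Algorithm \ref{alg} calls the oracle at most $2k$ times, and its output $\hat x\in\Omega$ satisfies
\begin{equation*}
F(\hat x)-F^*\le4200\,\omega\,\E_k .
\end{equation*}
\end{thm}
\begin{proof}
By Theorem \ref{thm:locate} we may assume that Stage II is reached. We treat the term of degree $\bar q$ as in \cite{DGN,Nesterov}. Since $r^{\bar q}\le\sigma_k^{\bar q-2}r^2+\sigma_k^{\bar q}$, the upper bound in Lemma \ref{lem:pull} is at most $\frac H2r^2+e$, where $e:=700\,\omega\bar\delta\sigma_k^{\bar q}$.

Let $\Phi=F\circ\Exp_{x_0}$, $\eta^*=\Log_{x_0}x^*$, and
\begin{equation*}
\ell_j(\eta):=u(\xi_j)+\langle\hat g_j,\eta-\xi_j\rangle+h(\Exp_{x_0}\eta).
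\end{equation*}
On $Q$, the function $\ell_j$ is convex and $\ell_j\le\Phi$. As $\eta_{j+1}-\xi_j=\theta_j(\zeta_{j+1}-\zeta_j)$, we obtain
\begin{align*}
\Phi(\eta_{j+1})&\le\ell_j(\eta_{j+1})+\tfrac H2\theta_j^2\|\zeta_{j+1}-\zeta_j\|^2+e\\
&\le(1-\theta_j)\Phi(\eta_j)+\theta_j\Big[\ell_j(\zeta_{j+1})+\tfrac{\theta_jH}2\|\zeta_{j+1}-\zeta_j\|^2\Big]+e .
\end{align*}
The point $\zeta_{j+1}$ minimizes a $\theta_jH$-strongly convex function on $Q$. Hence the bracket is at most $F^*+\frac{\theta_jH}2(\rho_j^2-\rho_{j+1}^2)$, where $\rho_j:=\|\zeta_j-\eta^*\|$. With $\Delta_j:=\Phi(\eta_j)-F^*\ge0$, this gives
\begin{equation*}
\frac{\Delta_{j+1}}{\theta_j^2}\le\frac{1-\theta_j}{\theta_j^2}\Delta_j+\frac H2(\rho_j^2-\rho_{j+1}^2)+\frac e{\theta_j^2}.
\end{equation*}
We have $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$ for $j\ge1$. Summing over $j<k$ therefore yields
\begin{equation}\label{eq:acc}
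\Delta_k\le\frac{2H\rho_0^2}{k^2}+ke .
\end{equation}
By Theorem \ref{thm:locate} and \eqref{eq:bilip}, $\rho_0\le\frac{10}9D_k$. Since $D_k^2/k^2=k\sigma_k^2$, the two terms in \eqref{eq:acc} are at most $3500\,\omega\E_k$ and $700\,\omega\E_k$, respectively.
\end{proof}

Inserting $D_k\le\sqrt{200}/(\kappa D\sqrt k)$ into \eqref{eq:E} gives the following corollary.

\begin{coro}
There is an absolute constant $C$ such that
\begin{equation*}
F(\hat x)-F^*\le C\omega\Big(\frac{L}{(\kappa D)^2\,k^3}+\frac{\bar\delta}{(\kappa D)^{\bar q}\,k^{2\bar q-1}}\Big).
\end{equation*}
\end{coro}

\noindent\textbf{Remark:} RPG itself does not benefit from the curvature. Take $h=0$ and $\phi(v)=\frac L{16k}\|v-v^*\|^2$ with $\|v^*\|=D$ in Example 1. By Lemma \ref{lem:chart}, $\grad f$ is a strong $(0,L)$-oracle, and $\|\grad f\|\le LD/(2k)$ on $\N$. After $k$ steps of size at most $1/L$, the iterate is still within $D/2$ of $x_0$. Its error is then at least $LD^2/(64k)$.

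\section{Lower complexity bounds}

\subsection{Optimality of the convergence rates}

A method with $k$ calls chooses $k$ points of $\N$ adaptively, receives the value and the gradient of $f$ at each of them, and outputs a point $\hat x\in\Omega$. No other restriction is placed on it.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $k\ge1$, $L>0$, $\delta\ge0$, $q\in[0,2)$, and suppose that $n\ge k+1$. For every deterministic method with $k$ calls, there is a $C^1$ function $f$, retraction-convex on $\N$, whose gradient is a strong $(\delta,L)$-oracle of degree $q$ and for which
\begin{equation*}
f(\hat x)-\min_\Omega f\ge c\,\omega^{-2}\E_k .
\end{equation*}
If $n\ge Ck^5\ln(2k)$, the same holds for the expected error of every randomized method.
\end{thm}

The proof adapts the smoothed maximum of Guzm\'an and Nemirovski \cite{GN} and its randomized form \cite{DG}. We add just enough strong convexity for Example 1 to apply. It is this term that shrinks the radius from $D$ to $D_k$.

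\begin{proof}
Put
\begin{gather*}
m=k+1,\qquad\mu=200\Lambda D,\qquad\rho=\min\Big\{D,\frac1{\mu\sqrt m}\Big\},\\
\beta=\frac{\rho}{16m^{3/2}},\qquad\lambda=\frac{L\beta+\bar\delta\beta^{\bar q-1}}{32}.
\end{gather*}
Note that $\mu D\le1/5$. Given orthonormal vectors $a_1,\dots,a_m\in T_{x_0}\M$, define for $1\le i\le m$
\begin{align*}
p_i(v)&=\max_{l\le i}\big\{\langle a_l,v\rangle-4(l-1)\beta\big\},\\
\tilde p_i(v)&=\min_{v'}\Big\{p_i(v')+\frac1{2\beta}\|v'-v\|^2\Big\},\\
\phi_i(v)&=\tilde p_i(v)+\frac\mu2\|v\|^2,\qquad f_i=\lambda\,\phi_i\circ\Log_{x_0}.
\end{align*}
The Moreau envelope $\tilde p_i$ is convex and $1$-Lipschitz, and its gradient is $\beta^{-1}$-Lipschitz. It satisfies $p_i-\beta/2\le\tilde p_i\le p_i$, and the minimum defining it is attained with $\|v'-v\|\le\beta$. We show in four steps that $f:=f_m$ is the required function for suitable $a_1,\dots,a_m$.

Step 1: $f$ belongs to the class.

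For $\|v\|\le2D$ we have $\|\nabla\phi_m(v)\|\le1+2\mu D\le1.4$. Since $140\cdot1.4\le200$, Example 1 shows that $f$ is retraction-convex on $\N$.

Let $y,z\in\N$, $g=\grad f(y)$, $d=\dist(y,z)$ and $r=\|\Log_{x_0}z-\Log_{x_0}y\|$. Lemma \ref{lem:chart} gives $r\le\frac{10}9d$, $\|g\|\le1.6\lambda$, and
\begin{align*}
f(z)-f(y)-\langle g,\Log_yz\rangle
&\le\lambda\Big(\min\Big\{\frac{r^2}{2\beta},2r\Big\}+\frac\mu2r^2+40\Lambda Dd^2\Big)\\
&\le\lambda\Big(\min\Big\{\frac{d^2}\beta,3d\Big\}+\mu d^2\Big)\\
&\le4\lambda\min\Big\{\frac{d^2}\beta,d\Big\}\le\frac18\big(Ld^2+\bar\delta d^{\bar q}\big).
\end{align*}
Here we used $\mu\beta\le1$, $\mu d\le1$ and $\min\{d^2/\beta,d\}\le\beta^{1-\bar q}d^{\bar q}$. By Lemma \ref{lem:degree}(2), the last bound is at most $\frac L2d^2+\delta d^q$. Thus $\grad f$ is a strong $(\delta,L)$-oracle of degree $q$.

Step 2: a sufficient condition for a large error.

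Run the method, answering its $i$th call with the function $f_i$. Let $v_1,\dots,v_k$ be the images of the queries under $\Log_{x_0}$, and let $v_m=\Log_{x_0}\hat x$. Then $v_i$ does not depend on $a_i,\dots,a_m$. Suppose that
\begin{equation}\label{eq:hidden}
\langle a_l,v_i\rangle\le\langle a_i,v_i\rangle+\beta\quad(i<l\le m),\qquad\langle a_m,v_m\rangle\ge-\beta .
\end{equation}
At $v_i$, each affine piece with index $l>i$ lies at least $3\beta$ below the $i$th piece. Hence $p_m=p_i$ within distance $3\beta/2$ of $v_i$, and $\tilde p_m=\tilde p_i$ within distance $\beta/2$. The run is therefore also the run of the method on $f$.

At the output we have
\begin{equation*}
\phi_m(v_m)\ge-\beta-4(m-1)\beta-\beta/2\ge-4m\beta .
\end{equation*}
The point $v^\circ=-\rho m^{-1/2}\sum_la_l$ lies in $Q$, and
\begin{equation*}
\phi_m(v^\circ)\le-\frac\rho{\sqrt m}+\frac{\mu\rho^2}2\le-\frac\rho{2\sqrt m}=-8m\beta .
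\end{equation*}
The error is thus at least $4m\beta\lambda=\frac m8(L\beta^2+\bar\delta\beta^{\bar q})$. By \eqref{eq:Dk} and $m\le2k$, we have $\rho\ge D_k/(4000\,\omega)$. Hence $\beta\ge c_1\sigma_k/\omega$ for an absolute constant $c_1\in(0,1)$, and the error is at least $\frac18c_1^2\omega^{-2}\E_k$.

Step 3: deterministic methods.

Fix $m$ orthonormal vectors. Once $v_i$ is known, choose among those not yet used a vector $e$ that maximizes $|\langle e,v_i\rangle|$. Let $a_i=\pm e$, with the sign chosen so that $\langle a_i,v_i\rangle\ge0$. Then \eqref{eq:hidden} holds.

Step 4: randomized methods.

Let $N=\lceil2^{13}m^4\ln(4m^2)\rceil$. For a suitable absolute constant $C$, we can select $m$ disjoint blocks of $N$ orthonormal coordinates. Let $a_l$ be supported on the $l$th block, with independent and equally likely entries $\pm N^{-1/2}$. For $l\ge i$, the vector $a_l$ is independent of $v_i$. Since $\|v_i\|\le2D$ and $\beta\ge D/(16m^2)$, Hoeffding's inequality gives
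\begin{equation*}
\mathbb P\big(|\langle a_l,v_i\rangle|>\beta/2\big)\le2\exp\Big(-\frac{N\beta^2}{32D^2}\Big)\le\frac1{2m^2}.
\end{equation*}
So \eqref{eq:hidden} holds with probability at least $1/2$. For some choice of $a_1,\dots,a_m$, the expected error is therefore at least half the bound of Step 2.
\end{proof}

\noindent\textbf{Remark:} The quantities $\E_k$ and $\E_{2k}$ differ by at most an absolute factor. Theorems \ref{thm:upper} and \ref{thm:lower} thus show that $\E_k$ is the minimax error in high dimension, up to factors depending only on $\omega$. In particular, the faster rate begins after a number of calls of order $(\kappa D^2)^{-2}$, and no method can make it begin sooner.

Theorem \ref{thm:locate} is sharp as well. Suppose that $n\ge2k+1$, $\delta=0$, and that $k$ calls of a deterministic method always give a point of $\Omega$ within distance $r$ of a minimizer. Following it by Stage II and comparing \eqref{eq:acc} with Theorem \ref{thm:lower}, we find that $r\ge c'\omega^{-3/2}D_k$ for an absolute constant $c'>0$.

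\subsection{Dependence on the retraction}

The exponential map cannot be replaced by an arbitrary retraction in Theorem \ref{thm:upper}. To show this we use the following result of Nemirovski \cite{Nem}. There are absolute constants $c,C>0$ such that, for $n\ge Ck$, every deterministic method that is given $b\in\br^n$ and uses $k$ products with $A$ or $A^\top$ returns a point $v$ with $\|Av-b\|\ge cD/k$ on some instance with $\|A\|\le1$, $b=Av^*$ and $\|v^*\|\le D$.

\begin{prop}\label{prop:sphere}
Let $\M$ be the unit sphere of dimension $n$, let $D\le1/32$, and interpret \eqref{eq:V} and Definitions \ref{de:convex} and \ref{de:oracle} with the retraction $R_x(\eta)=(x+\eta)/\|x+\eta\|$. There are absolute constants $c,C>0$ such that, for $n\ge Ck$, every deterministic method with $k$ calls has error at least $cLD^2/k^2$ on some retraction-convex function with a strong $(0,L)$-oracle.
\end{prop}
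\begin{proof}
For $A$ and $b$ as above, let
\begin{equation*}
\phi(v)=\|Av-b\|^2(1+\|v\|^2),\qquad f=\phi\circ R_{x_0}^{-1}.
\end{equation*}
Let $x,y,z\in\N$, and write $y=R_{x_0}(v)$, $z=R_{x_0}(v')$ and $w=v'-v$. Then $\|v\|,\|v'\|\le3D$. The map $R_{x_0}^{-1}\circ R_x$ is projective, so it sends the segment from $R_x^{-1}(y)$ to $R_x^{-1}(z)$ onto $[v,v']$. From $x+R_x^{-1}(y)=(x_0+v)/\langle x,x_0+v\rangle$ we find
\begin{equation*}
\langle\grad f(y),V_x(y,z)\rangle=\varrho\,\langle\nabla\phi(v),w\rangle,\qquad\varrho=\frac{\langle x,x_0+v\rangle}{\langle x,x_0+v'\rangle}.
\end{equation*}
Since $w\perp x_0$, we have $|\varrho-1|\le\|w\|\sin(2D)/\cos(4D)\le3D\|w\|$.

Put $r=Av-b$ and $S=\|Aw\|^2+\|r\|^2\|w\|^2$. Direct expansion gives
\begin{equation*}
\phi(v')-\phi(v)-\langle\nabla\phi(v),w\rangle=S+\|v'\|^2\|Aw\|^2+2\langle r,Aw\rangle\langle v+v',w\rangle .
\end{equation*}
This quantity lies in $[0.8S,1.2S]$, and likewise $\|w\|\,|\langle\nabla\phi(v),w\rangle|\le1.2S$. Therefore
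\begin{equation*}
0\le f(z)-f(y)-\langle\grad f(y),V_x(y,z)\rangle\le2S\le4\|w\|^2\le16\|R_y^{-1}(z)\|^2 .
\end{equation*}
Thus $Lf/32$ is retraction-convex and has a strong $(0,L)$-oracle. Its minimum on $\Omega$ is $0$, and $f(y)\ge\|Av-b\|^2$. Each oracle call can be answered with two matrix-vector products, so Nemirovski's bound completes the proof.
\end{proof}

\section{Conclusion}

On a manifold with curvature bounded away from zero, retraction-convexity with respect to the exponential map forces the sublevel sets to be strongly convex. A minimizer can therefore be located at a dimension-independent rate, and the optimal error for smooth composite problems is of order $k^{-3}$ instead of $k^{-2}$. We have also determined the optimal error for strong inexact oracles of every degree. The absolute constants are large and have not been optimized.

Our assumption excludes manifolds with flat two-planes, in particular Stiefel and Grassmann manifolds of higher rank and the positive definite matrices. Identity \eqref{eq:gauss} remains valid on them, but the extra quadratic term degenerates along the flat directions. Whether the exponent $3$ persists there, with a constant depending only on the rank, is left open.

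\end{document}
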